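\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\Z{\mathbf{Z}}
\def\n{\mathbf{n}}
\def\g{\mathbf{g}}
\def\cc{\mathbf{c}}
\def\Lt{\tilde L}
\def\AUC{\mathrm{AUC}}
\def\cl{\mathrm{cl}}

\title{Lower Bounds for Stochastic AUC Maximization\\ with a Known Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Yuan, Ying and Yang gave an $\widetilde O(1/(\mu^2\epsilon))$ rate for minimizing the square surrogate of AUC, for bounded Lipschitz scores under a Polyak-\L{}ojasiewicz (PL) condition with parameter $\mu$. We prove that this rate is optimal up to logarithmic factors. Recent lower bounds for PL functions do not imply this, because their stochastic gradients blow up as $\epsilon\to0$ and their objective is hidden by a random rotation. Our bound holds for a network that the learner knows completely, and the number of weights does not depend on $\epsilon$. It allows any surrogate loss, derivatives of any order and reuse of examples. It also applies to the AUC itself, for any scoring function the learner returns. On the same example we determine the value of data reuse: up to logarithmic factors, $E$ epochs divide the sample complexity by $\min\{E,\kappa\}$, where $\kappa$ is the condition number. The main tool is a smooth binary counter with no spurious stationary point.
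\end{abstract}

\section{Introduction}
When positive examples are rare, a scoring function is usually judged by the area under its ROC curve (AUC). \citet{liu} studied how to train a deep network for this criterion. They assume that the score of every example lies in $[0,1]$ and is $\Lt$-Lipschitz in the weights, and that the population objective is $L$-smooth and $\mu$-PL. Their algorithm PPD-SG reaches accuracy $\epsilon$ after $\widetilde O(1/(\mu^2\epsilon))$ iterations, each on a new example. For strongly convex problems the rate is $1/(\mu\epsilon)$. Since $\mu$ is tiny for deep networks, the difference matters, and we ask:

\textbf{Can any training method improve on the $1/(\mu^2\epsilon)$ rate of deep AUC maximization under these assumptions?}

The closest results are due to \citet{masiha} and \citet{ou}. They prove that $\Omega(L\sigma^2/(\mu^2\epsilon))$ calls to an abstract gradient oracle of variance $\sigma^2$ are needed to minimize a PL function. This leaves the question open for three reasons. First, their oracle returns a very large gradient with a very small probability, which a Lipschitz network cannot do. With bounded gradients their method gives only order $\epsilon^{-1/2}$. Second, they hide the objective by a random rotation and reveal only one gradient per sample. A learner knows its own network, sees the scores, and may return to an example many times. Third, a bound for one objective says nothing about a method that changes the surrogate loss or returns an ensemble, and is then judged by its AUC.

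We remove all three limitations. Let $\kappa=L/\mu$ and let $p$ be the fraction of positive examples. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We construct a network for which accuracy $\epsilon$ requires $\widetilde\Omega(L\Lt^2/(\mu^2\epsilon))$ evaluations on positive examples. The learner knows the network and the distribution of the negative class. Mini-batch gradient descent matches the bound in $L,\Lt,\mu$ and $\epsilon$.
\item With fewer evaluations, any scoring function that the learner returns has AUC at least $\sqrt\epsilon/4$ below that of the optimal weights. Here $\epsilon$ may be as large as a constant when $L\le\Lt^2$.
\item If each example may be evaluated $E$ times, the sample complexity of our instance is $\widetilde\Theta\big(\frac{\Lt^2}{p\mu\epsilon}(1+\frac\kappa E)\big)$. So no one-pass method improves on PPD-SG, while additional epochs save a factor of up to $\kappa$, and no more.
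\end{itemize}
To our knowledge this is the first lower bound of order $1/(\mu^2\epsilon)$, up to logarithms, under the PL condition with almost surely bounded stochastic gradients.

\section{Related Work}
{\bf Deep AUC Maximization.} \citet{ying} wrote the square surrogate as a saddle-point problem over single examples, and \citet{liu} extended this to networks. \citet{guo} treated general strongly concave min-max problems with a PL primal function. They obtain order $1/(\mu^2\epsilon)$, and order $1/(\mu\epsilon)$ under further assumptions such as near convexity or a uniform smoothness bound for every sample function. Our result shows that some further assumption is necessary. It also covers methods built on other surrogates, such as the margin loss of \citet{yuan}.

{\bf Lower Bounds under the PL Condition.} Upper bounds for gradient methods appear in \citet{karimi}. \citet{yue} proved the optimality of gradient descent, and \citet{bai} studied finite sums. The stochastic bounds of \citet{masiha} and \citet{ou} use the probabilistic zero-chains of \citet{arjevani}, which build on \citet{carmon}. The dimension in \citet{ou} grows like $\kappa^2/\epsilon$. They also show that the extra factor $\kappa$ disappears from the stochastic term in dimension at most three.

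{\bf Information Arguments and Data Reuse.} Reducing optimization to identification is classical \citep{agarwal}. Our plan follows \citet{hamilton}, who work in the hyperbolic plane: there are exponentially many candidate minimizers, and each query says little about them. Our data hide a weakly marked path in a tree, as in \citet{arias}. Trees do not embed in Euclidean space with bounded distortion \citep{bourgain}, which led us to a multi-scale construction with the dyadic indexing of \citet{fenwick}. \citet{foster} separate oracle complexity from sample complexity for convex problems, and \citet{pillaud} show that multiple passes help SGD in least squares. \citet{gribelyuk} give recent bounds on sample reuse for general adaptive queries.

\section{Preliminaries and Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors. Let $\P_+$ and $\P_-$ be the feature distributions of the two classes, with expectations $\E_+$ and $\E_-$. For independent $\x\sim\P_+$ and $\x'\sim\P_-$ and a scoring function $g$, let
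\[
\AUC(g)=\Pr(g(\x)>g(\x'))+\tfrac12\Pr(g(\x)=g(\x')),\qquad P(g)=\E(1-g(\x)+g(\x'))^2 .
\]
For a network $h(\w;\x)$ with $\w\in\R^d$ we write $P(\w)$ and $\AUC(\w)$, and put $P_*=\inf_\w P(\w)$.

\begin{ass}\label{ass}
(1) For every $\x$, the function $h(\cdot;\x)$ is continuously differentiable and $\Lt$-Lipschitz, with values in $[0,1]$. (2) $P$ is $L$-smooth. (3) $2\mu(P(\w)-P_*)\le\|\nabla P(\w)\|^2$ whenever $P(\w)\le P(0)$.
\end{ass}

As in the sublevel classes of \citet{masiha}, we impose the PL inequality on the initial sublevel set. \citet{liu} state it on the whole space, but with bounded scores it has to be localized.

\begin{prop}\label{prop:const}
A bounded, continuously differentiable function that satisfies the PL inequality on all of $\R^d$ is constant.
\end{prop}

A \emph{learner} knows $h$ and $\P_-$, may be randomized, and has unlimited computation. It holds handles to independent examples from $\P_+$. In one \emph{evaluation} it chooses a point $\w$ and a handle, new or old, and receives $h(\w;\x)$ together with its derivatives in $\w$ of all orders that exist. It finally returns weights $\hat\w$ and an arbitrary scoring function $\hat g$. This covers every method that uses its data through forward and backward passes, whatever loss and auxiliary variables it maintains.

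{\bf Warmup.} The standard upper bound survives the localization.

\begin{prop}\label{prop:upper}
Suppose Assumption~\ref{ass} holds, $\kappa\ge1$ and $\mu\epsilon\le\Lt^2$. With probability at least $0.9$, mini-batch gradient descent finds $\hat\w$ with $P(\hat\w)\le P_*+\epsilon$. It uses $\widetilde O(L\Lt^2/(\mu^2\epsilon))$ examples of each class and evaluates each of them once.
\end{prop}

\textbf{Remark}: A probabilistic zero-chain has about $\kappa$ links, each with slope about $\sqrt{\mu\epsilon}$. It reveals the next link with probability $q$, by a gradient of size $\sqrt{\mu\epsilon}/q$, and so costs $\kappa/q$ queries. If gradients are $O(\Lt)$, this cost is only $O(\kappa\Lt/\sqrt{\mu\epsilon})$. For small $\epsilon$ that is below even the strongly convex rate, so a different construction is needed.

\section{Hard Instances and Theoretical Analysis}
The positive class will hide a string $\theta$ of about $\kappa$ bits, to be discovered one bit at a time. Three requirements compete. An evaluation may read only a few input features. The objective must improve by order $t$ once $t$ bits are found. Finally, no wrong guess may create a stationary point, although the network does not know $\theta$. We meet them by storing a prefix of length $t$ in registers that follow the binary expansion of $t$. A carry moves the gain of the small registers into one larger register. All proofs are in the appendix.

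\subsection{A Smooth Binary Counter}
Let $H$ be an integer larger than a suitable absolute constant, and put $T=2^H$ and $\Gamma=100H^2T$. A \emph{node} is a binary string $v$ with $1\le|v|\le T$, and a \emph{leaf} is a node of length $T$. We write $v\preceq\theta$ if $v$ is a prefix of $\theta$. The \emph{scale} $i(v)$ is the largest $i$ such that $2^i$ divides $|v|$. The \emph{name} $\sigma(v)$ consists of the last $2^{i(v)}$ bits of $v$.

{\bf Registers.} The state is $\z=(\z_0,\dots,\z_H)$ with $\z_i\in\R^{200\cdot2^i}$. In register $i$, fix unit vectors $\cc_\sigma$ for $\sigma\in\{0,1\}^{2^i}$ whose pairwise inner products are at most $1/8$. Normalized random sign vectors work, by Hoeffding's inequality and a union bound. Put
\[
\rho(\z_i)=\sqrt{1+\|\z_i\|^2},\qquad s_\sigma=4\langle\cc_\sigma,\z_i\rangle-3\rho(\z_i).
\]
The length of $\sigma$ determines the register that $s_\sigma$ reads. For distinct names of one register, $\|\cc_\sigma+\cc_{\sigma'}\|\le3/2$, and therefore
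\begin{equation}\label{eq:excl}
s_\sigma+s_{\sigma'}<0 .
\end{equation}

{\bf Gates.} Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $m_i=1$ for $i<H$, let $m_H=\Gamma/T$, and define
\begin{align*}
a_i(s)&=S(2^{-i}s-1), & \beta_i(s)&=m_i\int_{-\infty}^sS(t)\big(1-S(2^{-i}t-3)\big)\,dt,\\
b_i(s)&=S(2^{-i}s-2), & \gamma(s)&=\int_{-\infty}^sS(t+8)\big(1-S(t-1)\big)\,dt .
\end{align*}
Then $0\le\beta_i\le4m_i2^i$ with $\beta_i'=m_i$ on $[1,3\cdot2^i]$, and $0\le\gamma\le10$ with $\gamma'=1$ on $[-7,1]$. Let $e_i=1-\sum_\sigma a_i(s_\sigma)$, where the sum is over the names of register $i$. By (\ref{eq:excl}), $e_i\in[0,1]$.

Cut a string $u$ with $0\le|u|<T$ into consecutive pieces according to the binary expansion of $|u|$, longest piece first. If there is a piece of length $2^j$, call it $u^{(j)}$ and put $f_j^u=b_j(s_{u^{(j)}})$. Otherwise put $f_j^u=e_j$. Thus $\prod_jf_j^u$ tests whether the counter displays $u$.

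{\bf Objective.} Let $G_i=(2i+10)2^i$. For a node $v$ of scale $i$, let $u$ be $v$ without its last bit, and set
\begin{equation}\label{eq:psi}
\psi_v(\z)=\Big(\prod_{j=i+1}^Hf_j^u\Big)(G_ia_i+\beta_i)(s_{\sigma(v)})+\Big(\prod_{j=0}^Hf_j^u\Big)\gamma(s_{\sigma(v)}).
\end{equation}
The first term is the gain stored under the name of $v$. The second starts the carry from $u$ to $v$. For a leaf $\theta$, define
\[
V_\theta=\sum_{v\preceq\theta}\psi_v,\qquad \Pi(\z)=\frac14\sum_{i=0}^H\rho(\z_i)+\frac{\|\z\|^2}{40T},\qquad F_\theta=\Pi-V_\theta .
\]

\begin{lem}[Sparsity of the Counter]\label{lem:sparse}
At any $\z$, at most three nodes of each scale have $\psi_v(\z)\ne0$, and these have equal length. All derivatives of the other $\psi_v$ vanish at $\z$. If $i(v)<H$, then $0\le\psi_v\le3H2^{i(v)}$ and $\|\nabla\psi_v\|,\|\nabla^2\psi_v\|\le CH$. For leaves, $\psi_v\ge0$, $\sum_{|v|=T}\psi_v\le5\Gamma$ and $\|\nabla\psi_v\|,\|\nabla^2\psi_v\|\le CH^2$.
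\end{lem}

\begin{lem}[Landscape of the Counter]\label{lem:pl}
The following hold for every leaf $\theta$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $0\le V_\theta\le5\Gamma$, and $V_\theta\le\Gamma/2$ wherever $s_\theta\le0$.
\item $F_\theta$ has a unique minimizer $\z_*$, and $F_\theta(\z_*)\le-3\Gamma$. We have $\psi_v(\z_*)=0$ for $v\ne\theta$, and $\psi_\theta(\z_*)$ is a positive number that does not depend on $\theta$.
\item $F_\theta(\z)-F_\theta(\z_*)\le CH^4T\|\nabla F_\theta(\z)\|^2$ for all $\z$.
\end{enumerate}
\end{lem}

\textbf{Remark}: Neither $\Pi$ nor $\psi_v$ depends on $\theta$. The secret only decides which $\psi_v$ are rewarded, so it can be placed entirely in the data.

\subsection{The Network and the Lower Bound}
Put $\vartheta=\min\{1,\Lt^2/L\}$. For suitable absolute constants $C$ and $c$, we assume
\begin{equation}\label{eq:range}
\kappa\ge C,\qquad \Lt^2\ge C\mu\log^4\kappa,\qquad 0<\epsilon\le c\,\vartheta .
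\end{equation}
When $L\le\Lt^2$, this only asks that $\kappa$ and $1/\epsilon$ exceed constants. We use $K=\lceil\Lt^2/L\rceil$ counters, so that $\Lt^2/L\le K\vartheta\le2\Lt^2/L$. Let $\eta=1/100$, $\nu=\epsilon/\Gamma$ and $\tau=16\sqrt{\epsilon/\vartheta}\le1$. Set
\[
q_H=\tfrac12,\quad \tau_H=\tau,\qquad\text{and}\qquad q_j=\tfrac1{2H},\quad\tau_j=\eta\tau\sqrt{2^j/T}\quad(0\le j<H).
\]

{\bf Data.} An example is $\x=(k,j,x_0,(x_v)_{i(v)=j})$, and we call $(k,j)$ its \emph{type}. Under $\P_-$, the index $k$ is uniform on $\{1,\dots,K\}$, the scale $j$ is independent of $k$ with law $q$, and $x_0$ and the $x_v$ are independent uniform signs. The secret is a tuple of leaves $\boldsymbol\theta=(\theta^1,\dots,\theta^K)$. The law $\P_+$ is the same as $\P_-$, except that $x_v$ has mean $\tau_j$ when $v\preceq\theta^k$.

{\bf Network.} The weights are $\w=\delta\Z$, where $\Z=(\z^1,\dots,\z^K)$ and $\delta>0$. Fix a nondecreasing $C^\infty$ function $\cl\le1/8$ that equals the identity on $(-\infty,1/16]$ and is constant on $[1/8,\infty)$. With $\omega_j=\nu/(q_j\tau_j)$ and $\bar\Pi=\frac1K\sum_k\Pi(\z^k)$, define
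\[
\xi(\Z;\x)=\omega_j\sum_{i(v)=j}x_v\psi_v(\z^k),\qquad W=\E_-\xi^2,\qquad \zeta=\sqrt{\epsilon/2+\cl(\nu\bar\Pi)-W},
\]
\[
h(\w;\x)=\tfrac12+\xi(\Z;\x)+x_0\,\zeta(\Z).
\]
The last term supplies the penalty $\Pi$ through the variance of the score, and cancels the variance of $\xi$.

\begin{lem}[Validity of the Instance]\label{lem:valid}
Under (\ref{eq:range}), one can choose $\delta$ and $H$ with $c\kappa/H^6\le T\le\kappa$ such that $h$ is $C^\infty$ and Assumption~\ref{ass} holds for every $\boldsymbol\theta$. The PL inequality even holds on $\{P\le P(0)+0.1\}$. With $\bar V=\frac1K\sum_kV_{\theta^k}(\z^k)$,
\begin{equation}\label{eq:P}
P(\w)=1+\epsilon+2\,\cl(\nu\bar\Pi)-2\nu\bar V .
\end{equation}
The unique minimizer $\w_*$ of $P$ minimizes each $F_{\theta^k}$, and $P_*\le1-5\epsilon$.
\end{lem}

\begin{lem}[Hardness of Finding the Leaves]\label{lem:info}
Let $\boldsymbol\theta$ be uniform. Suppose a learner outputs a list $\mathcal L_k$ of at most $3\eta^{-2}$ leaves for each $k$. Suppose also that it either
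\begin{enumerate}[label=(\roman*),leftmargin=*]
\item makes at most $Q_*=\eta^2KT^2/(24H^2\tau^2)$ evaluations, or
\item uses at most $n_*=\eta^2KT/(8\tau^2)$ positive examples, which it may read in full.
\end{enumerate}
Then with probability at least $0.9$, we have $\theta^k\in\mathcal L_k$ for at most $\eta^2K$ indices $k$.
\end{lem}

\begin{thm}\label{thm:main}
Under (\ref{eq:range}), the network above has $O(\max\{L,\Lt^2\}/\mu)$ weights and satisfies Assumption~\ref{ass} for every $\boldsymbol\theta$. For every learner that makes at most
\[
\frac{c}{\log^{14}\kappa}\cdot\frac{L\Lt^2}{\mu^2\epsilon}
\]
evaluations on positive examples, there is a $\boldsymbol\theta$ for which the following all hold with probability at least $0.9$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $P(\hat\w)\ge P_*+4\epsilon$;
\item $\AUC(\hat g)\le\AUC(\w_*)-\sqrt\epsilon/4$;
\item if $L\le\Lt^2$, then also $P(\hat g)\ge P_*+4\epsilon$.
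\end{enumerate}
\end{thm}

\textbf{Remark}: Together with Proposition~\ref{prop:upper}, this shows that the number of evaluations needed under Assumption~\ref{ass} is $\widetilde\Theta(L\Lt^2/(\mu^2\epsilon))$ throughout the range (\ref{eq:range}). There is no conflict with the variance-reduced rate of \citet{guo}. The population objective here is $L$-smooth, but the smoothness of an individual score is not bounded uniformly in $\epsilon$.

\subsection{Extensions}
{\bf Several epochs and class imbalance.} Suppose the learner receives $n$ independent labeled examples, each positive with probability $p\in(0,1)$, and may evaluate each of them at most $E\ge1$ times. Let $n_E$ be the least $n$ for which some such learner achieves $P(\hat\w)\le P_*+\epsilon$ with probability at least $1/2$ for every $\boldsymbol\theta$.

\begin{thm}\label{thm:epochs}
For the instance of Theorem~\ref{thm:main},
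\[
n_E=\widetilde\Theta\left(\frac{\Lt^2}{p\mu\epsilon}\Big(1+\frac\kappa E\Big)\right),
\]
where the hidden logarithms involve only $\kappa$ and $K$. The same holds for the goal $\AUC(\hat g)>\AUC(\w_*)-\sqrt\epsilon/4$. A learner that reads the examples in full still needs $\widetilde\Omega(\Lt^2/(p\mu\epsilon))$ of them.
\end{thm}

PPD-SG has $E=1$. On this example, every learner that is sample-optimal up to logarithms must run for $\widetilde\Omega(\kappa)$ epochs.

{\bf The min-max formulation.} \citet{liu} state their constants for the primal function $\phi$ of the saddle-point problem. Take $p=1/2$ and $L=\Lt=1$, and let $m(\w)=\E_+h$. On our instance,
\[
\phi(\w,a,b)=\tfrac14\big[P(\w)-1+(a-m(\w))^2+(b-\tfrac12)^2\big].
\]
The function $m$ is $1$-Lipschitz, and it is $1$-smooth by the proof of Lemma~\ref{lem:valid}. Hence the smoothness of $\phi$ and the sample gradients of the saddle objective are $O(1)$ while the auxiliary variables stay bounded. Since $\|\nabla P\|\le4\|\nabla_\w\phi\|+4|\partial_a\phi|$, the function $\phi$ is $\Omega(\mu)$-PL wherever $P$ is $\mu$-PL. Also $\phi-\min\phi\ge(P-P_*)/4$. So the lower bound $\widetilde\Omega(1/(\mu^2\epsilon))$ holds in their parametrization too.

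\section{Conclusion}
We have shown that the $1/(\mu^2\epsilon)$ rate of deep AUC maximization is optimal up to logarithms, even for a known network and even when success is measured by AUC. On the hard instance, epochs can replace examples by a factor of up to $\kappa$. Three limits remain. The network is purpose-built, and although it has few weights, its width and input length are exponential in $T$. The power of $\log\kappa$ is not optimized. The upper bound for $E>1$ is proved for this instance only.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:const}}
\begin{proof}
Call the function $P$, and fix $\w_0$ and $t>0$. Since $P$ is bounded, $P(\w)-t\sqrt{1+\|\w-\w_0\|^2}$ has a maximizer $\w_t$. It satisfies $P(\w_t)\ge P(\w_0)$ and $\|\nabla P(\w_t)\|\le t$. The PL inequality at $\w_t$ gives $2\mu(P(\w_0)-P_*)\le t^2$. Now let $t\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
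\begin{proof}
Let $\lambda=\sqrt{\mu\epsilon}/3$. The loss of a pair has gradient norm at most $8\Lt$. By McDiarmid's inequality, the average $\hat\g$ over $\widetilde O(\Lt^2/\lambda^2)$ fresh pairs is within $\lambda$ of $\nabla P(\w)$, in each of $O(\kappa\log(4/\epsilon))$ steps, with total probability at least $0.9$.

Start at $0$. If $\|\hat\g\|>3\lambda$, move to $\w-\hat\g/L$. In this case $\|\nabla P(\w)\|>2\lambda$, and by smoothness $P$ decreases by at least
\[
\frac{\|\nabla P(\w)\|^2-\lambda^2}{2L}\ge\frac{3\|\nabla P(\w)\|^2}{8L}\ge\frac{3}{4\kappa}(P(\w)-P_*).
\]
So the iterates stay in the sublevel set and the gap, initially at most $4$, shrinks geometrically. If $\|\hat\g\|\le3\lambda$, stop. Then $P(\w)-P_*\le(4\lambda)^2/(2\mu)\le\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}
\begin{proof}
If $b_j(s_\sigma)>0$, then $a_j(s_\sigma)=1$ and $e_j=0$. With (\ref{eq:excl}), this shows that at most one of the gates $e_j$ and $b_j(s_\sigma)$ of register $j$ is nonzero. Hence, for a node $v$ of scale $i$, the condition $\prod_{j>i}f_j^u\ne0$ determines $|v|$ and all of $v$ except its name. The first term of (\ref{eq:psi}) also requires $s_{\sigma(v)}>0$, which determines the name. The second term determines $u$, which leaves two nodes. This gives at most three nodes, of equal length.

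Each of $b_j$, $1-a_j$, $G_ia_i+\beta_i$ and $\gamma$ is smooth and vanishes exactly on a closed half-line. So each vanishes to infinite order at its zeros. If $\psi_v(\z)=0$, both terms of (\ref{eq:psi}) contain a vanishing factor, and all derivatives of $\psi_v$ vanish at $\z$.

For $i<H$ we have $\psi_v\le G_i+4\cdot2^i+10\le3H2^i$. The sum over leaves is at most $G_H+4\Gamma+20\le5\Gamma$. Since $\|\nabla s_\sigma\|\le7$ and $\|\nabla^2s_\sigma\|\le3$, the first two derivatives of $f_j^u$ are $O(2^{-j})$. Those of $\prod_{j>i}f_j^u$ are therefore $O(2^{-i})$, and those of the second term of (\ref{eq:psi}) are $O(1)$. The factor $(G_ia_i+\beta_i)(s_{\sigma(v)})$ has size $O((H+m_i)2^i)$, and its first two derivatives are $O(H+m_i)$. The product rule finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pl}}
\begin{proof}
{\bf A recursion.} For a proper prefix $u$ of $\theta$, possibly empty, let $U_0^u=\gamma(s_{\sigma(v)})$, where $v\preceq\theta$ has length $|u|+1$. If $2^{i+1}$ divides $|u|$, let $\sigma$ be the next $2^i$ bits of $\theta$ and put
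\begin{equation}\label{eq:rec}
U_{i+1}^u=e_iU_i^u+(G_ia_i+\beta_i)(s_\sigma)+b_i(s_\sigma)U_i^{u\sigma},
\end{equation}
with the convention $U_H^\theta=0$. Unrolling (\ref{eq:rec}) gives $V_\theta=U_{H+1}^\emptyset$. We have $e_i+a_i(s_\sigma)\le1$, $G_0=10$ and $G_{i+1}=2G_i+4\cdot2^i$. By induction, $0\le U_i^u\le G_i$ for $i\le H$. Thus $V_\theta\le G_H+\beta_H(s_\theta)$, which proves (1) because $G_H\le\Gamma/2$.

We next record how (\ref{eq:rec}) depends on $\z_i$. Among the prefixes of $\theta$ with lengths in $(|u|,|u|+2^{i+1}]$, only $u\sigma$ has scale $i$. So $U_i^{u\sigma}$ does not depend on $\z_i$, and $U_i^u$ depends on it only through the summand $\pi\gamma(s_\sigma)$. Here $\pi=\prod_{j<i}b_j(s_{\bar u^{(j)}})$, and $\bar u\preceq\theta$ has length $|u|+2^i-1$. Consequently
\begin{equation}\label{eq:grad}
\nabla_{\z_i}U_{i+1}^u=A\nabla s_\sigma-\sum_{\sigma'\ne\sigma}B_{\sigma'}\nabla s_{\sigma'},\qquad B_{\sigma'}=a_i'(s_{\sigma'})U_i^u\ge0,
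\end{equation}
where, with all derivatives taken at $s_\sigma$,
\begin{equation}\label{eq:A}
A=(G_i-U_i^u)a_i'+b_i'U_i^{u\sigma}+\beta_i'+e_i\pi\gamma'\ \ge\ \beta_i'(s_\sigma)+e_i\pi\gamma'(s_\sigma)\ \ge\ 0 .
\end{equation}

{\bf One register.} Fix $\z$ with $\|\nabla F_\theta(\z)\|\le1/16$. Call register $i$ \emph{empty} if $s_{\sigma'}<1$ for all its names, and say that it \emph{holds} $\sigma$ if $s_\sigma>3\cdot2^i$. Call $(i,u)$ \emph{live} if $V_\theta-U_i^u$ is constant in $\z_0,\dots,\z_{i-1}$ when the other registers are frozen at their values. We claim:
\begin{quote}
($*$) If $(i+1,u)$ is live, then either register $i$ holds $\sigma$, or it is empty with $s_\sigma\ge-7$ and $A<1$.
\end{quote}
Write $\rho=\rho(\z_i)$, $\n=\z_i/\rho$, $r=\|\n\|<1$ and $\lambda=\frac14+\frac{\rho}{20T}$. Then $\nabla s_\sigma=4\cc_\sigma-3\n$. By (\ref{eq:grad}), the gradient of $F_\theta$ in $\z_i$ is
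\[
\g=\lambda\n-A\nabla s_\sigma+\sum_{\sigma'\ne\sigma}B_{\sigma'}\nabla s_{\sigma'} .
\]
Suppose $s_{\sigma'}>0$ for some $\sigma'\ne\sigma$. By (\ref{eq:excl}), only this name contributes to the sum. We have $r\ge\langle\cc_{\sigma'},\n\rangle>3/4$, and so $\langle\cc_\sigma,\n\rangle<\frac32r-\frac34$. It follows that
\[
\langle\nabla s_{\sigma'},\n\rangle>3-3r^2>0,\qquad\langle\nabla s_\sigma,\n\rangle<-3(1-r)^2<0 .
\]
Hence $\langle\g,\n\rangle\ge\lambda r^2$ and $\|\g\|>3/16$, a contradiction.

So $s_{\sigma'}\le0$ for all $\sigma'\ne\sigma$, and $\g=(\lambda+3A)\n-4A\cc_\sigma$. Let $t=\langle\cc_\sigma,\n\rangle$, so that $s_\sigma=\rho(4t-3)$. The components of $\g$ orthogonal and parallel to $\cc_\sigma$ give
\[
\|\n-t\cc_\sigma\|\le\tfrac14,\qquad t\ge-\tfrac14,\qquad A\le\lambda+\tfrac1{16}.
\]
As $r^2=1-\rho^{-2}$, we also get $t^2\ge\frac{15}{16}-\rho^{-2}$. In particular, if $\rho\ge4$ then $t\ge\sqrt{7/8}$ and $s_\sigma\ge0.7\rho$.

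Assume the register does not hold $\sigma$. Then $\rho\le5\cdot2^i\le5T$, so $\lambda\le1/2$ and $A<1$. Since $\beta_i'\ge1$ on $[1,3\cdot2^i]$, inequality (\ref{eq:A}) forces $s_\sigma<1$, and the register is empty. If $s_\sigma<0$, then $|t|\le3/4$, so $\rho^2\le8/3$ and $s_\sigma\ge-4\rho>-7$. This proves ($*$).

{\bf All registers.} We show by induction on $i\le H$ that if $(i,u)$ is live, then every register $j<i$ holds $\bar u^{(j)}$, where $\bar u\preceq\theta$ has length $|u|+2^i-1$. The case $i=0$ is vacuous.

Let $(i+1,u)$ be live, and suppose that register $i$ is empty. Then $e_i=1$ and $U_{i+1}^u=U_i^u+\beta_i(s_\sigma)$, so $(i,u)$ is live. The induction hypothesis gives $\pi=1$. By ($*$) we have $s_\sigma\in[-7,1)$, so (\ref{eq:A}) gives $A\ge1$, contradicting ($*$). Therefore register $i$ holds $\sigma$. If $i<H$, then $e_i=0$ and $b_i(s_\sigma)=1$, so $(i,u\sigma)$ is live. Applying the hypothesis to it completes the step.

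The pair $(H+1,\emptyset)$ is live, so the same argument with $i=H$ shows that register $H$ holds $\theta$. We have proved
\begin{equation}\label{eq:key}
\|\nabla F_\theta(\z)\|\le\tfrac1{16}\quad\Longrightarrow\quad\z\in\mathcal C:=\{\z:s_\theta>3T\}.
\end{equation}

{\bf Parts (2) and (3).} The set $\mathcal C$ is convex because $s_\theta$ is concave. On $\mathcal C$ we have $e_H=0$, so $\psi_v=0$ for $v\ne\theta$ and $V_\theta=\psi_\theta=G_H+\beta_H(s_\theta)$. This is concave, since $\beta_H$ is concave and nondecreasing on $[3T,\infty)$. Hence $F_\theta$ is $\frac1{20T}$-strongly convex on $\mathcal C$.

The function $F_\theta$ is coercive, and by (\ref{eq:key}) its minimizers lie in $\mathcal C$. So the minimizer is unique. On $\mathcal C$, changing $\theta$ only rotates register $H$, so $\psi_\theta(\z_*)$ does not depend on $\theta$. At the point with $\z_H=5T\cc_\theta$ and all other registers zero, $s_\theta\ge4T$ and $\Pi\le3T$. There $F_\theta\le3T-G_H-m_H(3T-1)\le-3\Gamma$. This proves (2).

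On $\mathcal C$, strong convexity gives (3) with constant $10T$. Outside $\mathcal C$ we have $\|\nabla F_\theta\|>1/16$. Lemma~\ref{lem:sparse} gives $\|\nabla V_\theta\|\le CH^2$, so
\[
\frac{\|\z\|}{20T}\le\|\nabla F_\theta\|+CH^2\le CH^2\|\nabla F_\theta\|.
\]
Therefore $F_\theta(\z)-F_\theta(\z_*)\le\Pi(\z)+5\Gamma\le CH^4T\|\nabla F_\theta\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:valid}}
\begin{proof}
Derivatives are taken in $\Z$ until the last step.

{\bf Range.} By Lemma~\ref{lem:sparse} and $\nu\Gamma=\epsilon$,
\[
W\le\frac{2\nu^2}{\tau^2}\,25\Gamma^2+\sum_{j<H}\frac{2H\nu^2T}{\eta^2\tau^22^j}\,27H^24^j\le\Big(50+\frac{54}H\Big)\frac{\epsilon^2}{\tau^2}\le\frac\epsilon4 .
\]
So $\zeta^2\ge\epsilon/4+\cl(\nu\bar\Pi)$, and $h$ is $C^\infty$. The same lemma gives $|\xi|\le C\nu\Gamma/\tau\le C\sqrt\epsilon$. Since $\zeta^2\le1/8+\epsilon/2$, we have $h\in[0,1]$ when $c$ in (\ref{eq:range}) is small.

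{\bf Objective.} We have $\E_-\xi=0$ and $\E_+\xi=\nu\bar V$. Two distinct nodes of one scale with nonzero $\psi_v$ have equal length, so at most one of them is a prefix of $\theta^k$. The cross terms in $\E_+\xi^2$ therefore vanish, and $\E_+\xi^2=W$. Expanding the square gives $P=1-2\nu\bar V+2(W+\zeta^2)$, which is (\ref{eq:P}).

If $\nu\bar\Pi\ge1/16$, then $P\ge9/8-9\epsilon$, whereas $P(0)\le1+2\epsilon$. So the set $\{P\le P(0)+0.1\}$ lies inside the open set $\{\nu\bar\Pi<1/16\}$, on which
\[
P=1+\epsilon+\frac{2\nu}K\sum_kF_{\theta^k}(\z^k).
\]
The point that minimizes every $F_{\theta^k}$ has $\nu\bar\Pi\le\nu(5\Gamma-3\Gamma)=2\epsilon$. It is thus the unique minimizer of $P$, and $P_*\le1-5\epsilon$. By Lemma~\ref{lem:pl}(3), on the same open set,
\begin{equation}\label{eq:plZ}
P-P_*\le\frac{CH^4TK}{\nu}\|\nabla P\|^2 .
\end{equation}

{\bf Derivatives.} We have $\omega_j^2\le C\nu\vartheta$ for $j<H$, and $\omega_H^2\le\nu\vartheta/H^2$. Lemma~\ref{lem:sparse} then gives $\|\nabla\xi\|^2\le C\nu\vartheta H^2$. Since $W\le\zeta^2$, the Cauchy--Schwarz inequality gives $\|\nabla W\|\le2\zeta\sup\|\nabla\xi\|$. From $\|\nabla\Pi\|^2\le H+\Pi/T$ and $\nu HT\le\epsilon$ we get
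\begin{equation}\label{eq:pen}
\|\nu\nabla\bar\Pi\|^2\le\frac{\nu}{KT}(\epsilon+\nu\bar\Pi).
\end{equation}
The derivatives of $\cl$ vanish unless $\nu\bar\Pi\le1/8$, and in that case $\zeta^2\ge(\epsilon+\nu\bar\Pi)/4$. Using $\nabla\zeta=(\cl'\cdot\nu\nabla\bar\Pi-\nabla W)/(2\zeta)$, we conclude that
\[
\|\nabla h\|^2\le C\nu(\vartheta H^2+1/T).
\]
By (\ref{eq:pen}), $\|\nabla^2\Pi\|\le1$ and Lemma~\ref{lem:sparse}, the Hessians of $2\,\cl(\nu\bar\Pi)$ and $2\nu\bar V$ have norm at most $C\nu H^2/K$.

{\bf Scaling.} Suppose for now that $1/T\le\vartheta H^2$. Put $\delta^2=C_1\nu\vartheta H^2/\Lt^2$, with $C_1$ a large absolute constant. In the variable $\w$, the network is then $\Lt$-Lipschitz. Each of the two Hessians has norm at most $\Lt^2/(2K\vartheta)\le L/2$, so $P$ is $L$-smooth. Since $K\vartheta\le2\Lt^2/L$, inequality (\ref{eq:plZ}) gives a PL parameter of at least $L/(C_2H^6T)$, with $C_2\ge1$ absolute.

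Let $H$ be the largest integer with $C_2H^62^H\le\kappa$. Then the PL parameter is at least $\mu$, and $c\kappa/H^6\le T\le\kappa$. It remains to check that $\vartheta H^2T\ge1$. This is clear if $\vartheta=1$. Otherwise $\vartheta H^2T\ge c\Lt^2/(\mu H^4)\ge1$ by (\ref{eq:range}).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
\begin{proof}
We use the following fact. Let $\theta$ be a uniform leaf. Given $\theta$, let $D$ be a vector of independent signs whose squared means sum to at most $T/4$. Let $\Theta(D)$ be a set of at most $2^{T/4}$ leaves. The density $\Lambda_\theta$ of $D$ with respect to uniform signs satisfies $\E_0\Lambda_\theta^2\le e^{T/4}$, where $\E_0$ refers to uniform signs. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Pr(\theta\in\Theta(D))=2^{-T}\sum_\theta\E_0\big[\Lambda_\theta\mathbb I_{[\theta\in\Theta(D)]}\big]\le\big(e^{T/4}2^{-3T/4}\big)^{1/2}\le2^{-T/6}.
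\end{equation}
We give the learner the type and the sign $x_0$ of every example, and condition on these and on its random bits.

{\bf Case (i).} By Lemma~\ref{lem:sparse}, an evaluation is a function of at most three signs $x_v$, at nodes determined by $\w$ and the type. Call the first reading of the sign $x_v$ of an example with index $k$ a \emph{pull} of $(k,v)$. Given $\boldsymbol\theta$, successive pulls of $(k,v)$ are independent with a fixed mean. So we may read them in order from a tape attached to $(k,v)$. There are at most $3Q_*$ pulls. Hence at most $\eta^2K/2$ indices $k$ receive more than $Q_1=T^2/(4H^2\tau^2)$ pulls.

Fix $k$, and condition also on the secrets and tapes of all other indices. Let $D$ consist of the first $\lfloor1/(4\tau_{i(v)}^2)\rfloor$ entries of each tape $(k,v)$. Only the $T$ prefixes of $\theta^k$ have biased tapes, so the squared means in $D$ sum to at most $T/4$. For each node, draw in advance two continuations of its tape, one biased and one unbiased, and condition on both. They are independent of $(\theta^k,D)$.

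Call $v$ \emph{heavy} once its entries in $D$ are used up and it is pulled again. At that moment we ask whether $v\preceq\theta^k$, and use the matching continuation from then on. Given $D$, the whole run is determined by the positions of the answers ``yes'' in this sequence of questions.

Consider a run with at most $Q_1$ pulls at index $k$. A heavy node of scale $j$ was pulled more than $1/(4\tau_j^2)$ times. So there are at most $4\tau^2Q_1\le T^2$ heavy nodes in all. For $j<H$, at most $4\tau_j^2Q_1=M2^j$ of them have scale $j$, where $M=\eta^2T/H^2$. The string $\theta^k$ has $T/2^{j+1}$ prefixes of scale $j<H$, and one of scale $H$. The number of answers ``yes'' is therefore at most
\[
1+\sum_{j<H}\min\{M2^j,\,T/2^{j+1}\}\le1+3\sqrt{MT}\le\frac T{25H}.
\]
Thus, given $D$, there are at most $(T^2+1)^{T/(25H)}\le2^{T/8}$ such runs. Let $\Theta(D)$ be the union of their lists $\mathcal L_k$. It has at most $3\eta^{-2}2^{T/8}\le2^{T/4}$ elements. By (\ref{eq:cs}), the event that $k$ receives at most $Q_1$ pulls and $\theta^k\in\mathcal L_k$ has probability at most $2^{-T/6}$.

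By Markov's inequality, this event occurs for more than $\eta^2K/2$ indices with probability at most $2\eta^{-2}2^{-T/6}\le0.1$. Adding the indices with more than $Q_1$ pulls proves the claim.

{\bf Case (ii).} At most $\eta^2K/2$ indices have more than $T/(4\tau^2)$ examples. For any other index $k$, let $D$ consist of all signs $x_v$ of its examples. The squared means in one example sum to at most $\tau^2$. Condition on the data of the other indices and apply (\ref{eq:cs}) with $\Theta(D)=\mathcal L_k$. Markov's inequality finishes the proof as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The network has at most $400KT=O(\max\{L,\Lt^2\}/\mu)$ weights. By Lemma~\ref{lem:valid} and $K\vartheta\ge\Lt^2/L$,
\begin{equation}\label{eq:budget}
Q_*\ge\frac{cL\Lt^2}{\mu^2\epsilon H^{14}},\qquad n_*\ge\frac{c\Lt^2}{\mu\epsilon H^6},\qquad H\le\log_2\kappa .
\end{equation}
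It suffices to prove the claims for uniform $\boldsymbol\theta$.

{\bf Lists.} For a scoring function $g$, let
\[
R_g(\x)=\Pr_{\x'\sim\P_-}(g(\x')<g(\x))+\tfrac12\Pr_{\x'\sim\P_-}(g(\x')=g(\x)).
\]
Then $\AUC(g)=\E_+R_g$ and $\E_-R_g=1/2$. The learner can compute $\varphi_1=R_{\hat g}-1/2$ and $\varphi_2=\hat g-\E_-\hat g$. For $\varphi\in\{\varphi_1,\varphi_2\}$, let $\|\varphi\|^2=\E_-\varphi^2$ and $N_k^2=\E_-[\varphi^2\mid\text{type }(k,H)]$. Put a leaf $v$ in $\mathcal L_k$ if
\[
\big|\E_-[x_v\varphi\mid\text{type }(k,H)]\big|>\eta N_k
\]
for one of the two choices of $\varphi$. By Bessel's inequality there are at most $2\eta^{-2}$ such leaves. Also add the leaf, if there is one, that has $s_v>0$ in counter $k$ of $\hat\w$. By Lemma~\ref{lem:info}, with probability at least $0.9$ we have $\theta^k\in\mathcal L_k$ for at most $\eta^2K$ indices. We work on this event.

{\bf Part (a).} Lemma~\ref{lem:pl}(1) gives $\bar V\le\Gamma/2+5\eta^2\Gamma\le\Gamma$ at $\hat\w$. By (\ref{eq:P}), $P(\hat\w)\ge1-\epsilon\ge P_*+4\epsilon$.

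{\bf A correlation bound.} Let $\chi=d\P_+/d\P_--1$, so that $\E_+\varphi=\E_-[\chi\varphi]$. Given a type with $j<H$, the mean of $\chi^2$ under $\P_-$ is $(1+\tau_j^2)^{T/2^{j+1}}-1\le\eta^2\tau^2$. These types contribute at most $\eta\tau\|\varphi\|$. On type $(k,H)$ we have $\chi=\tau x_{\theta^k}$. These types contribute at most
\[
\frac\tau{2K}\sum_k\big(\eta+\mathbb I_{[\theta^k\in\mathcal L_k]}\big)N_k\le\eta\tau\Big(\frac1K\sum_kN_k^2\Big)^{1/2}\le\sqrt2\,\eta\tau\|\varphi\| .
\]
Hence
\begin{equation}\label{eq:corr}
|\E_+\varphi|\le3\eta\tau\|\varphi\| .
\end{equation}

{\bf Part (b).} Since $|\varphi_1|\le1/2$, inequality (\ref{eq:corr}) gives $\AUC(\hat g)\le1/2+\tau/64$.

By Lemma~\ref{lem:pl}(2), the score at $\w_*$ is $\frac12+x_0\zeta$ on types with $j<H$. On type $(k,H)$ it is $\frac12+x_0\zeta+\ell x_{\theta^k}$, where $\ell>0$ does not depend on $k$. Let $R$ be the function $R_g$ for this score, so that $\AUC(\w_*)-\frac12=\E_-[\chi R]$. Types with $j<H$ contribute zero, because there $R$ depends only on $x_0$. For fixed $x_0$, each of the two scores $\frac12+x_0\zeta\pm\ell$ has mass at least $1/8$ under $\P_-$. So $R$ is larger by at least $1/8$ at the higher score, and
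\[
\AUC(\w_*)-\tfrac12\ge q_H\cdot\tfrac\tau2\cdot\tfrac18=\tfrac\tau{32}.
\]
The gap is at least $\tau/64\ge\sqrt\epsilon/4$.

{\bf Part (c).} Here $\tau^2=256\epsilon$. Since $\E_-\varphi_2=0$, inequality (\ref{eq:corr}) gives
\[
P(\hat g)=\E_+(1-\varphi_2)^2+\|\varphi_2\|^2\ge1-6\eta\tau\|\varphi_2\|+\|\varphi_2\|^2\ge1-9\eta^2\tau^2\ge1-\epsilon\ge P_*+4\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:epochs}}
\begin{proof}
{\bf Lower bound.} The labels and the negative examples are independent of $\boldsymbol\theta$. With probability at least $0.9$ there are at most $10pn$ positive examples. Suppose that $10pnE\le Q_*$ or $10pn\le n_*$. Conditionally on such labels, Lemma~\ref{lem:info} applies, and so does the proof of Theorem~\ref{thm:main}. Both goals are then missed with probability at least $0.8$ for some $\boldsymbol\theta$. The lower bounds follow from (\ref{eq:budget}).

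{\bf Upper bound.} We recover the leaves bit by bit, for all $k$ in parallel. Suppose a proper prefix $u$ of $\theta^k$ is known. In counter $k$, set $\z_j=5\cdot2^j\cc_{u^{(j)}}$ if $u$ has a piece of length $2^j$, and $\z_j=0$ otherwise. In the first case $s_{u^{(j)}}>4\cdot2^j$, and in the second $s_\sigma=-3$ for every name. So near this point all gates are constant, and so is every $\psi_v$ other than $\psi_{u0}$ and $\psi_{u1}$.

Let $i$ be the scale of $u0$ and $u1$, and let $\cc^0,\cc^1$ be the unit vectors of their names. Then $\z_i=0$. The functions $\psi_{u0}$ and $\psi_{u1}$ both have value $\gamma(-3)$, and their gradients are $4\cc^0$ and $4\cc^1$. In register $i$, the gradient of $\Pi$ is zero and the gradient of $W$ is a multiple of $\cc^0+\cc^1$. So $\zeta$ has zero derivative along $\cc^1-\cc^0$. The derivative of $h$ along this direction is therefore
\[
4\omega_i\big(1-\langle\cc^0,\cc^1\rangle\big)(x_{u1}-x_{u0})
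\]
on examples of type $(k,i)$, and zero on all others.

Sum this derivative over a batch of $B$ positive examples, and choose the next bit by the sign of the sum. Each example votes for the right bit with probability $q_i(1+\tau_i)/(4K)$, and for the wrong bit with probability $q_i(1-\tau_i)/(4K)$. By the Chernoff bound, the probability of an error or a tie is at most
\[
\Big(1-\frac{q_i}{4K}\big(\sqrt{1+\tau_i}-\sqrt{1-\tau_i}\big)^2\Big)^B\le\exp\Big(-\frac{Bq_i\tau_i^2}{4K}\Big).
\]
Take $B=\lceil4K\log(10KT)/(q_0\tau_0^2)\rceil=\widetilde O(\Lt^2/(\mu\epsilon))$. The $KT$ true prefixes are fixed before the data are drawn. So a union bound shows that all votes along the true paths are correct with probability at least $0.9$, even if batches are reused.

One step evaluates each example of the batch once, so a batch can serve for $E$ steps. We need $B\lceil T/E\rceil$ positive examples in all. By Markov's inequality for the waiting time, $\lceil10B\lceil T/E\rceil/p\rceil$ labeled examples contain that many with probability at least $0.9$. Knowing $\boldsymbol\theta$, the learner returns $\w_*$ and its scoring function.
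\end{proof}

\end{document}
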